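# Table Sizes for Exact Binomial Sampling Without Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract** A precomputed table lets one draw an exact variate from $B(n,1/2)$ in a constant number of simple instructions, with high probability. We ask how large the table must be when its contents are fixed and the query cannot multiply or divide. With additions, comparisons and lookups, the answer is $n^{\Theta(1)}$ bits. When bitwise Boolean operations are added, it is $2^{\Theta(\sqrt{\log n})}$ bits. In both cases, more instructions make the constant in the exponent arbitrarily small, but no fixed number of instructions lets it tend to zero. When unrestricted shifts are also allowed, $2^{(\log n)^\varepsilon}$ bits suffice for any constant $\varepsilon>0$. The lower bounds hold for a single $n$, while each of our tables serves every number of trials up to $n$.

**Keywords** Binomial distribution · Exact sampling · Alias table · Space lower bounds

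## 1 Introduction

An exact sampler for the binomial distribution $B(n,p)$ returns each $x\in\{0,\dots,n\}$ with probability

$$P(x)=\binom nx p^x(1-p)^{n-x}. \tag{1}$$

Farach-Colton and Tsai [7] sample $B(n,1/2)$ exactly by putting the leading bits of these probabilities in an alias table and handling the remainder with a slow routine that is rarely called. For a fixed $n$, a typical query only draws random bits, reads the table, compares and adds. The cost of this simplicity is a table of size $\mathcal O(n^{1/2+\varepsilon})$. We study how much of that cost is necessary.

### 1.1 Previous Work

Bringmann et al. [3] sample $B(n,1/2)$ in constant expected time on the WordRAM without preprocessing. By buffering the outputs of that algorithm, Farach-Colton and Tsai [7] obtain constant time with high probability. Their preprocessing is polylogarithmic for one $n$, and $\mathcal O(n^\varepsilon)$ for all numbers of trials up to $n$. With exact real arithmetic and elementary functions, Greaves [9] achieves constant worst-case time. Liu et al. [12] compress alias tables for polynomial weights by computing the entries at query time. All of these methods use richer arithmetic than an alias query.

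Space lower bounds for sampling are known for data structures that represent arbitrary distributions [4], and for samplers that waste little entropy [6]. Our target is one explicit distribution, and we do not restrict the waste of entropy. Brodnik, Miltersen and Munro [5] study the cost of doing without multiplication for deterministic word problems.

Our constructions borrow the rare exact correction from [7] and the acceptance-complement method from Kronmal and Peterson [11]. Greaves [9] also uses the latter with randomized acceptance tests. Simulating a coin by choosing a random term of a series, or a random digit of a number, is a standard device; see [8].

### 1.2 Our Results

We compare three nested instruction sets, defined fully in Sect. 2.

- The *additive* set contains random draws, lookups, additions, comparisons and a few instructions for forming table indices.
- The *Boolean* set adds bitwise AND, OR and XOR.
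- The *shift* set further adds unrestricted shifts.

A *$(t,\delta,S)$-sampler* is an exact sampler that starts from fixed memory contents and, with probability at least $1-\delta$, halts within $t$ instructions using only the first $S$ bits of memory. Logarithms are binary.

**Theorem 1** *For every $t$ there is a $\gamma>0$ such that the following holds for all $n,p$ with $\sigma^2=np(1-p)\ge1$, all $\delta\in(0,1)$, and every word length $w>\log n$. A $(t,\delta,S)$-sampler for $B(n,p)$ satisfies*

*(a) $\log S\ge\gamma\min\{\log\sigma,\ \log(1/\delta)\}$ if it uses the additive set;*

*(b) $\log S\ge\gamma\min\{\log\sigma,\ \sqrt{\log(1/\delta)}\}$ if it uses the Boolean set.*

**Theorem 2** *Fix $c,\varepsilon>0$ and let $\log n<w=\mathcal O(\log n)$. There is a read-only table with which, given any $N\le n$, one can sample $B(N,1/2)$ exactly in $\mathcal O(1)$ time, both with probability $1-n^{-c}$ and in expectation. Its size in bits and its deterministic construction time are*

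*(a) $\mathcal O(n^\varepsilon)$ with the additive set;*

*(b) $\mathcal O(2^{\varepsilon\sqrt{\log n}})$ with the Boolean set;*

*(c) $\mathcal O(2^{(\log n)^\varepsilon})$ with the shift set.*

*A query uses $\mathcal O(1)$ words of scratch space, except with probability at most $n^{-c}$, when it uses $\mathcal O(n)$ bits.*

For $p=1/2$ and $\delta=n^{-c}$, Theorem 1 gives $S\ge n^{\Omega(1)}$ and $S\ge2^{\Omega(\sqrt{\log n})}$, respectively. Thus $\varepsilon$ cannot be replaced by $o(1)$ in Theorem 2(a) or (b). Parts (b) and (c) improve the $\mathcal O(n^\varepsilon)$ reusable preprocessing of [7], using neither multiplication nor buffers. Part (c) also shows that Theorem 1(b) fails when unrestricted shifts are allowed. We claim no lower bound for the shift set or for machines that multiply.

The requirement of fixed memory contents is essential, since a variate stored in advance can be returned in one step. Theorem 1 therefore does not apply to the buffered sampler of [7].

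### 1.3 Organization

Section 2 defines the model and puts short computations in a normal form. Section 3 proves Theorem 1. Section 4 reduces binomial sampling to flipping a coin of bias $u^j$. Section 5 builds this coin with each instruction set, which proves Theorem 2.

## 2 Preliminaries

Words have $w$ bits, with $n<2^w$ and $2\le w\le S$. The output is one word. The additive set consists of:

- loading a constant, and reading or writing memory at a computed address;
- addition and subtraction modulo $2^w$, and halving $x\mapsto\lfloor x/2\rfloor$;
- branching on a comparison;
- drawing a uniform integer from $[0,2^b)$, for a computed $b\le w$;
- finding the bit length of a word;
- the *short shift* $\lfloor x/2^b\rfloor$, for $b\le w$, allowed only when the result is at most $S$.

In the lower bounds, the program and the initial memory may depend arbitrarily on $n$, $p$ and $w$.

### 2.1 Alias Tables

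Suppose a distribution has $K$ outcomes, whose probabilities are dyadic rationals of $\mathcal O(\log n)$ bits. After padding $K$ to a power of two, the alias method [7, 10] samples it exactly with $\mathcal O(1)$ additive instructions. The table has $\mathcal O(K)$ entries and takes $K\log^{\mathcal O(1)}n$ time to build. We store families of tables as arrays of pointers, so addressing needs no multiplication.

### 2.2 Traces

Call a run of a $(t,\delta,S)$-sampler *fast* if it meets the time and memory bounds. Let $\mu(x)$ be the probability of a fast run with output $x$. Exactness gives

$$\sum_x|P(x)-\mu(x)|\le\delta. \tag{2}$$

This is our only use of exactness in the lower bounds, so they also cover approximate samplers that satisfy (2).

The *trace* of a run records its addresses, branch outcomes, parameters $b$, bit lengths and results of short shifts. Fast runs have at most

$$T=(S+1)^{2t}$$

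traces. Write $\mu=\sum_\tau\mu_\tau$, where $\mu_\tau$ is the contribution of trace $\tau$.

**Lemma 3** *For each $\tau$ there is a system of $\mathcal O(t)$ constraints on $\mathcal O(t)$ words such that $\mu_\tau(x)$ is proportional to the number of solutions in which a designated word equals $x$. Each constraint compares two words, or sets a word to a constant, a sum, a difference or a half. With the Boolean set, it may also set a word to a bitwise combination of two others.*

*Proof* Introduce a word for every value drawn or computed. Since the addresses are known, each read returns a known constant or a known earlier word. Every recorded item either specifies a comparison or confines operands to known intervals, and an interval is expressed by two comparisons with constants. Each draw is also confined to a known interval.

The solutions correspond bijectively to the sequences of draws that follow $\tau$. These sequences are equally likely, because $\tau$ fixes the length of every draw. □

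## 3 Lower Bounds

In this section, all constants depend only on $t$. Let $\chi(\xi)=\sum_xP(x)e^{i\xi x}$. We use two estimates:

$$|\chi(\xi)|\ge\tfrac12\quad(|\xi|\le1/\sigma),\qquad |\chi(\xi)|\le e^{-2\sigma^2\xi^2/\pi^2}\quad(|\xi|\le\pi). \tag{3}$$

The first follows by centering and using $\cos\theta\ge1-\theta^2/2$. The second follows from $|\chi(\xi)|^2=(1-4p(1-p)\sin^2(\xi/2))^n$.

### 3.1 Additive Instructions

We need the following theorem of Woods [14, Theorem 1.10]. Fix a first-order formula over $(\mathbb N,+,<)$ that has finitely many solutions for each value of its parameters. Then the parameter space has a finite partition into polyhedra, on each of which the number of solutions is a quasi-polynomial. That is, it agrees with a polynomial on each coset of some full-rank lattice.

*Proof of Theorem 1(a)* In Lemma 3, regard $x$, $2^w$ and all constants as parameters. Only finitely many formulas can then occur. Hence there are constants $K,D,q$ with the following property. For each $\tau$, the integers split into at most $K$ intervals such that, within each interval and each residue class modulo $D$, the function $\mu_\tau$ is a polynomial of degree less than $q$.

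Let $h\le\sigma$ be a positive multiple of $D$, and put $\Delta f(x)=f(x+h)-f(x)$. Then $\Delta^q\mu_\tau(x)=0$ whenever $x$ and $x+qh$ lie in the same interval. So $\Delta^q\mu$ vanishes outside a set $E$ of size at most $KTqh$, and (2) gives

$$\sum_{x\notin E}|\Delta^qP(x)|\le2^q\delta.$$

The Fourier transform of $\Delta^qP$ is $(e^{-i\xi h}-1)^q\chi(\xi)$. Evaluating it at $\xi=1/\sigma$, and separately applying Fourier inversion, we obtain from (3)

$$\sum_x|\Delta^qP(x)|\ge2^{-q-1}(h/\sigma)^q,\qquad \max_x|\Delta^qP(x)|=\mathcal O\big((h/\sigma)^q/\sigma\big).$$

Thus, for a small constant $\kappa\in(0,1)$, the condition $h\le\kappa\sigma/T$ ensures that $E$ carries at most half of the sum. In that case $\delta\ge2^{-2q-2}(h/\sigma)^q$.

If $\kappa\sigma/T<D$, then $\log\sigma=\mathcal O(\log T)$. Otherwise we can choose $h$ between $\kappa\sigma/(2T)$ and $\kappa\sigma/T$, and get $\log(1/\delta)=\mathcal O(\log T)$. Finally, $\log T=\mathcal O(\log S)$. □

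### 3.2 Boolean Instructions

Bitwise operations destroy the piecewise polynomial structure. We instead build a test function that is orthogonal to every $\mu_\tau$, and show that it cannot be nearly orthogonal to $P$. A *block* is a set of $k$ consecutive bit positions. We write $x[a]$ for $x$ with the bits of a given block replaced by $a\in[0,2^k)$.

**Lemma 4** *There are a constant $k$ and a finite set $\mathcal H$ of nonzero functions $\phi:\{0,\dots,2^k-1\}\to[-1,1]$, both depending only on $t$, with the following property. For every trace $\tau$ and every block, some $\phi\in\mathcal H$ satisfies*

$$\sum_a\phi(a)\,\mu_\tau(x[a])=0\quad\text{for all }x. \tag{4}$$

*Proof* Let *column $g$* consist of bit $g$ of every word in Lemma 3, together with the carry out of position $g$ in every addition, subtraction and comparison. After padding, a column has $q=\mathcal O(t)$ bits. Add all-zero columns at positions $-1$ and $w$. The system becomes a set of constraints, each on one column or on two adjacent columns. The words determine the carries, so solution counts do not change.

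Take $k=2q+1$. Fix the two columns $\alpha,\beta$ adjacent to the block. Let $V_{\alpha\beta}(a)$ count the ways to fill the block's columns, consistently with $\alpha$ and $\beta$, so that the output bits spell $a$. For every $x$, the vector $a\mapsto\mu_\tau(x[a])$ is a linear combination of the vectors $V_{\alpha\beta}$. There are only $2^{2q}<2^k$ of these, so some nonzero $\phi$ is orthogonal to all of them.

The entries of $V_{\alpha\beta}$ are integers in $[0,2^{qk}]$. Hence only finitely many families $(V_{\alpha\beta})$ are possible, whatever the constants in the program. Choose one $\phi$ for each family and scale it into $[-1,1]$. □

*Proof of Theorem 1(b)* Put $K=|\mathcal H|$ and

$$r=\max\{r_0,\lfloor K\ln T\rfloor+1\}=\mathcal O(\log S),\qquad b=\lfloor\log\sigma\rfloor-r,$$

where $r_0$ is a sufficiently large constant. If $b<kr$, then $\log\sigma=\mathcal O(\log S)$ and we are done. Otherwise, divide the positions $b-kr,\dots,b-1$ into $r$ blocks, with lowest positions $g_1,\dots,g_r$.

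*The test function.* Process the blocks in turn. At block $j$, choose $\phi_j\in\mathcal H$ that satisfies (4) for at least a $1/K$ fraction of the remaining traces, and discard those traces. No trace remains at the end, since $Te^{-r/K}<1$.

For $0\le y<2^b$, let $a_j(y)$ be the contents of block $j$. For a frequency $\xi$ chosen below, define

$$F(y)=e^{-i\xi y}\prod_{j=1}^r\phi_j(a_j(y)),\qquad \psi(x)=e^{i\xi x}F(x\bmod2^b).$$

The combined exponential in $\psi$ depends only on the bits of $x$ in positions $b$ and above. So $\psi$ depends on block $j$ only through the factor $\phi_j$. By (4), $\sum_x\psi(x)\mu_\tau(x)=0$ for every $\tau$. Since $|\psi|\le1$, (2) gives

$$\Big|\sum_x\psi(x)P(x)\Big|\le\delta. \tag{5}$$

*Its expectation under $P$.* Expand $F(y)=\sum_l\hat F(l)e^{2\pi ily/2^b}$ over $-2^{b-1}<l\le2^{b-1}$. Then $|\hat F(l)|\le1$, and

$$\sum_x\psi(x)P(x)=\sum_l\hat F(l)\,\chi(\xi+2\pi l/2^b). \tag{6}$$

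Suppose $0<\xi\le1/\sigma$. For $l\ne0$, the argument of $\chi$ is at distance at least $\pi|l|/2^b$ from $2\pi\mathbb Z$. Since $\sigma/2^b\ge2^r$, (3) bounds the total contribution of these terms by

$$2\sum_{l\ge1}e^{-2\cdot4^rl^2}\le e^{-4^r}.$$

The coefficient $\hat F(0)$ is the average of $F$, which factors over the blocks. With $\Phi_\phi(\theta)=2^{-k}\sum_a\phi(a)e^{-ia\theta}$, we have

$$\hat F(0)=\Big(2^{-(b-kr)}\sum_{0\le y<2^{b-kr}}e^{-i\xi y}\Big)\prod_{j=1}^r\Phi_{\phi_j}(\xi2^{g_j}).$$

The first factor has real part at least $\cos1>1/2$. Each $\Phi_\phi$ is a nonzero polynomial in $e^{-i\theta}$ of degree less than $2^k$, so it vanishes at $\theta=0$ to order less than $2^k$. As $\mathcal H$ is finite, there are constants $c_0>0$ and $\theta_0\in(0,1]$ such that

$$|\Phi_\phi(\theta)|\ge c_0\theta^{2^k}\quad\text{for all }\phi\in\mathcal H\text{ and }0<\theta\le\theta_0.$$

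Choose $\xi=\theta_0/\sigma$. Every $\xi2^{g_j}$ then lies between $\theta_02^{-(k+1)r-1}$ and $\theta_0$. So each of the $r$ block factors has modulus at least $2^{-\mathcal O(r)}$. By (3), $|\hat F(0)\chi(\xi)|\ge2^{-Cr^2}$ for a constant $C$ independent of $r_0$.

For large enough $r_0$, (5) and (6) now yield

$$\delta\ge2^{-Cr^2}-e^{-4^r}\ge2^{-Cr^2-1}.$$

Therefore $\sqrt{\log(1/\delta)}=\mathcal O(r)=\mathcal O(\log S)$. □

The bound survives an instruction that counts the ones in a word, although this instruction samples $B(w,1/2)$ directly. Record its results in the trace, and index the vectors in Lemma 4 also by the block's contribution to each count. It then suffices to choose $k$ with $2^{2q}(k+1)^t<2^k$.

## 4 Reducing Binomial Sampling to a Power Coin

From now on, $n$ is large and, without loss of generality, $c\ge3$ and $\varepsilon<1$. Put $L=\lceil(c+2)\log n\rceil$. Let $m\le\log n$ be an integer with $m/\log L\to\infty$, and put $d=\lceil L/m\rceil$.

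A *power coin* takes nonnegative integers $b\le\log n$, $j\le d$ and $y$, where $u=y/2^b<2^{-m}$. In $\mathcal O(1)$ worst-case time, it returns heads with probability $u^j+\mathcal O(2^{-L})$. We require this probability to be a dyadic rational of $\mathcal O(L)$ bits that can be computed exactly in $L^{\mathcal O(1)}$ time.

**Lemma 5** *Given a power coin, the query guarantees of Theorem 2 can be met using only additive instructions outside the coin. The additional table has size and construction time $2^{\mathcal O(m)}$, with an absolute constant in the exponent.*

*Proof* One fair bit handles an odd trial, so let $N=2M$. For each $M<16^m$, store an alias table of the probabilities rounded down to multiples of $2^{-L}$. The leftover mass is at most $n^{-c}$, and is handled by the slow routine at the end of the proof.

Now let $4^s\le M<4^{s+1}$ with $s\ge2m$. Write the output as $M+z$. By the duplication formula, its probability is

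$$G(M,z)=\frac{\Gamma(M+\frac12)\,\Gamma(M+1)}{\sqrt\pi\,\Gamma(M+z+1)\,\Gamma(M-z+1)}.$$

Put $\lambda=2\lceil\sqrt L\rceil$ and $I=[-\lambda2^s,\lambda2^s)$. By Hoeffding's inequality, $z\notin I$ has probability at most $2e^{-L}$.

*Cells.* Round $M$ down to a multiple $M_0$ of $2^{2s-2m}$, and round $z$ down to a multiple $z_0$ of $2^{s-2m}$. The integers with a given $z_0$ form a *cell*. We have

$$M=M_0+u2^{2s-m},\qquad z=z_0+v2^{s-m},\qquad 0\le u,v<2^{-m}. \tag{7}$$

There are $2^{\mathcal O(m)}$ triples $(s,M_0,z_0)$ with $z_0\in I$. A query finds $s$ and $M_0$ by a bit length, a short shift and lookups.

Let $\Psi=\Gamma'/\Gamma$. For $\operatorname{Re}x\ge1$, the series $\Psi'(x)=\sum_{l\ge0}(x+l)^{-2}$ gives $\Psi'(x)=\mathcal O(1/\operatorname{Re}x)$ and $\Psi''(x)=\mathcal O(1/(\operatorname{Re}x)^2)$. Hence, for complex $M,z$ with $\operatorname{Re}M\ge4^s/2$ and $|z|\le2\lambda2^s$,

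$$\begin{aligned}
\partial_z\ln G&=\Psi(M-z+1)-\Psi(M+z+1)=\mathcal O(\sqrt L\,2^{-s}),\\
\partial_M\ln G&=\Psi(M+\tfrac12)+\Psi(M+1)-\Psi(M+z+1)-\Psi(M-z+1)=\mathcal O(L4^{-s}).
\end{aligned}$$

If $u,v$ in (7) range over all complex numbers of modulus at most 2, it follows that

$$G(M,z)/G(M_0,z_0)=1+\mathcal O(L2^{-m})=1+o(1). \tag{8}$$

*The proposal.* Fix $M_0$. By (8), the cell weights $2^{s-2m}G(M_0,z_0)$ sum to $1+o(1)$. By the bound on $\partial_z\ln G$, their ratios are $2^{\mathcal O(L)}$, so each weight is at least $2^{-\mathcal O(L)}$. We can therefore choose dyadic cell probabilities of $\mathcal O(L)$ bits that sum to 1 and are within a factor $1+o(1)$ of the weights. Let $Q$ be the distribution that chooses a cell from an alias table and then a uniform point of the cell.

For each cell, the function $f(u,v)=G(M,z)/Q(z_0)$ is holomorphic and equals $1+o(1)$ for $|u|,|v|\le2$. By Cauchy's estimate, the coefficient of $u^iv^j$ in $f-1$ is $o(1)\cdot2^{-i-j}$, uniformly. Keep the terms with $i,j\le d$, and round their coefficients to multiples $a_{ij}$ of $2^{-2L}$. On the range (7),

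$$f(u,v)=1+\sum_{i,j\le d}a_{ij}u^iv^j+\mathcal O(2^{-L}),\qquad\sum|a_{ij}|\le\tfrac12.$$

The weights and coefficients take $L^{\mathcal O(1)}$ time per cell to compute. One evaluates $\ln\Gamma$ by Stirling's series [2] and discretizes the Cauchy integrals on $|u|=|v|=1$, where the error decays geometrically in the number of nodes.

*The fast routine.*

1. Draw $z$ from $Q$.
2. From an alias table for its cell, choose $(i,j)$ with probability $2|a_{ij}|$, or nothing with the remaining probability.
3. If a pair was chosen, flip independent power coins for $u^i$ and $v^j$. If both show heads, keep $z$ exactly when $a_{ij}>0$. In all other cases, keep $z$ with probability $1/2$.
4. If $z$ is not kept, replace it by a fresh draw from $Q$.

The probability of keeping $z$ is $\kappa(z)=f(u,v)-\frac12+\mathcal O(2^{-L})$. Its mean under $Q$ is $\bar\kappa=\frac12+\mathcal O(2^{-L})$. So the routine returns $z\in I$ with probability

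$$\tilde G(z)=Q(z)\big(\kappa(z)+1-\bar\kappa\big)=G(M,z)\big(1+\mathcal O(2^{-L})\big).$$

*The slow routine.* Put $\delta=2^{-\lceil c\log n\rceil}$. Since $2^{-L}=o(\delta)$, we have $(1-\delta)\tilde G\le G$ everywhere. Run the fast routine with probability $1-\delta$. Otherwise, sample from $(G-(1-\delta)\tilde G)/\delta$. The mixture is exactly $G$.

The residual probabilities are dyadic rationals of $\mathcal O(n)$ bits. Compute $\bar\kappa$ in one pass over $I$. In a second pass, generate the residual probabilities using the recurrence for binomial coefficients, and compare their running sum with a uniform number of the same precision. With schoolbook arithmetic, this takes $\mathcal O(n^3)$ additive instructions and $\mathcal O(n)$ bits. Its contribution to the expected time is $\mathcal O(n^{3-c})=\mathcal O(1)$. □

## 5 Three Power Coins

Below, $\eta>0$ is a small constant that depends on $c$ and $\varepsilon$. A coin with $j=0$ always returns heads, so assume $j\ge1$.

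### 5.1 Comparisons

*Proof of Theorem 2(a)* Take $m=\lceil\eta\log n\rceil$, so that $d=\mathcal O(1)$. Draw $j$ uniform $b$-bit integers, and return heads if all are less than $y$. This happens with probability exactly $u^j$. Apply Lemma 5. □

### 5.2 Random Masks

Write $u=\sum_{m<g\le b}u_g2^{-g}$ in binary. Expand $u^j$, and keep only the terms whose positions have a small sum:

$$U_j(u)=\sum_{\substack{m<g_1,\dots,g_j\le b\\ g_1+\dots+g_j\le2L}}2^{-(g_1+\dots+g_j)}\,u_{g_1}\cdots u_{g_j}. \tag{9}$$

Since $2^{-A}\le2^{-L}2^{-A/2}$ for $A>2L$,

$$0\le u^j-U_j(u)\le2^{-L}\Big(\sum_{g>m}2^{-g/2}\Big)^j\le2^{-L}.$$

The value $U_j(u)$ is a multiple of $2^{-2L}$, and dynamic programming computes it in $L^{\mathcal O(1)}$ time.

*Proof of Theorem 2(b)* Take $m=\lceil\eta\sqrt L\rceil$, and first suppose $j\le m$. Give each set $X$ of positions the total weight $2^{-(g_1+\dots+g_j)}$ of the sequences in (9) whose set of entries is $X$. These weights sum to at most 1. Each can be computed in $L^{\mathcal O(1)}$ time by dynamic programming over the elements of $X$.

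For each $b$ and $j$, store an alias table that chooses $X$ with its weight and returns tails with the leftover probability. Store $X$ as the mask $\sum_{g\in X}2^{b-g}$. Return heads if $y$ contains every bit of the mask, which takes one AND and an equality test. The probability of heads is $U_j(u)$.

There are $\binom{2L}{i}$ sequences of $i$ positive integers with sum at most $2L$, and a set of size $i$ accounts for $i!$ of them. The number of masks is thus at most

$$\sum_{i\le m}\frac{(2L)^i}{(i!)^2}\le(m+1)\Big(\frac{2e^2L}{m^2}\Big)^m=2^{\mathcal O(\eta\log(1/\eta)\sqrt L)}.$$

A general exponent $j\le d$ is a sum of $\mathcal O(\eta^{-2})$ exponents that are at most $m$. Flip an independent coin for each, and require all to show heads. For small enough $\eta$, Lemma 5 completes the proof. □

### 5.3 Guessing a Computation

To go below the bound of Theorem 1(b), we avoid storing most of the masks. A term of (9) is needed only with probability $2^{-A}$, where $A$ is the sum of its positions. We can therefore afford to guess up to $A$ bits and proceed only if they form a valid computation. The next lemma checks such a guess. It is a Cook–Levin tableau, laid out so that only a constant number of distinct offsets occur.

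**Lemma 6** *Fix an integer $k\ge1$. Given a Boolean circuit $C(x,\omega)$ with fan-in two and $Z$ nodes, one can construct in $Z^{\mathcal O(1)}$ time a length $a=\mathcal O(Z^{1+1/k})$ and a test on $a$-bit strings. The test uses $\mathcal O(1)$ stored masks and $\mathcal O(1)$ shifts, Boolean operations and comparisons. Given $x$, it accepts exactly $|\{\omega:C(x,\omega)=1\}|$ strings.*

*Proof* At a constant-factor cost, assume that the circuit consists of inputs, constants and two-input NAND gates, with fan-out at most two. Place its nodes in distinct slots among $W=\rho^k=\mathcal O(Z)$ slots, with $x$ in the lowest ones.

The wires form a bipartite multigraph of maximum degree two, so they split into two matchings. Extend these to permutations $\pi_1,\pi_2$ of the slots. Together, the two permutations carry the operands of each gate to that gate's slot.

Identify the slots with a $k$-dimensional grid of side $\rho$ by writing their indices in base $\rho$. Every permutation of this grid can be performed in $r=(2k-1)\rho$ rounds of disjoint swaps along grid edges, and a schedule can be found in polynomial time [1]. Indeed, $\rho$ rounds suffice on a path, and each further dimension costs $2\rho$ rounds.

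View a string of length $a=(2r+1)W$ as rows $0,\dots,2r$ of $W$ bits each. Impose three conditions.

1. In row 0, the slots for $x$ and for the constants hold the correct values, unused slots hold 0, and the output slot holds 1.
2. Each later row results from the preceding one by a prescribed round of swaps, chosen so that rows $r$ and $2r$ are row 0 permuted by $\pi_1$ and $\pi_2$.
3. At each gate slot, the bit in row 0 is the NAND of the bits in rows $r$ and $2r$.

Each accepted $\omega$ extends to exactly one such string, and there are no others.

Condition 1 is a masked comparison, and condition 3 needs two shifts. Condition 2 equates pairs of bits at distance $W$ or $W\pm\rho^i$, where $0\le i<k$. All pairs at one distance are checked by a shift, an XOR, a mask and a zero test. There are at most $2k+1$ distances. □

*Proof of Theorem 2(c)* Take $\eta=\varepsilon/2$ and $m=\lceil L^\eta\rceil$, and fix an integer $k>1/\eta$. For each $b$ and $j\le d$, we build a coin with bias exactly $U_j(u)$.

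Consider a sequence in (9) with sum $A$. Its *outline* consists of $A$ and the sequence with every entry that is at most $A/m$ replaced by a star. Fewer than $m$ entries survive, so there are $2^{\mathcal O(m\log L)}$ outlines, and they can be listed within that time. Every entry exceeds $m$, so $j<A/m$. Hence the number of outlines with a given $A$ is also at most

$$(L+1)^{A/m}\le2^{A/4}. \tag{10}$$

Fix an outline and put $h=\min\{b,\lfloor A/m\rfloor\}$. Define a circuit whose input $x$ consists of the digits $u_1,\dots,u_h$, and whose input $\omega$ lists values for the stars in fixed-length binary. It accepts if every listed value $g$ lies in $(m,h]$ and has $u_g=1$, and the completed sequence has sum $A$.

A multitape Turing machine checks this in $(A/m)\log^{\mathcal O(1)}L$ steps, by merge-sorting the values and then scanning $x$. A computation of $\ell$ steps has an efficiently constructible circuit of size $\mathcal O(\ell\log\ell)$ [13]. So Lemma 6 supplies a test of length

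$$a\le(A/m)\,L^{1/k}\log^{\mathcal O(1)}L\le A/2.$$

In particular $a\le L$, so the test operates on $\mathcal O(1)$ words. One shift of $y$ produces $x$.

The coin chooses each outline with probability $2^{a-A}$ from an alias table, and returns tails with the leftover probability. This is possible because, by (10), these probabilities sum to at most $\sum_{A>m}2^{-A/4}<1$. With one mask, the coin checks that $u_g=1$ at all surviving entries. It then applies the test to a uniform $a$-bit string, and returns heads if both checks pass.

Each sequence in (9) with $u_{g_1}\cdots u_{g_j}=1$ corresponds to exactly one outline and one accepted string. It therefore contributes $2^{a-A}\cdot2^{-a}=2^{-A}$ to the probability of heads, and the total is $U_j(u)$.

Together with Lemma 5, the tables have size and construction time $2^{\mathcal O(m\log L)}=\mathcal O(2^{(\log n)^\varepsilon})$. □
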